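\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Sat}{\mathcal S}
\newcommand{\LL}{\mathcal L}
\newcommand{\Fi}{\mathcal I_f}
\newcommand{\Nor}{\mathcal N}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Exact Logarithmic Regret in Piecewise-Stationary\\
Self-Tuning Regulation without Gaps or Dwell Times}
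\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimum-variance regulation of a stable ARX plant of orders
$(p,q)$, with bounded inputs and disturbances, whose coefficients jump $C$
times in $T$ rounds. Madhusudanarao and Singh obtained
$O((C+1)\log((T+1)/\delta))$ regret when every jump has a known energy gap
and the jumps are well separated. We remove both conditions and find the
leading constant. Put
\[
\LL=\{(p+q-1)(C+1)+2C\}\log\frac{T}{C+1}.
\]
Under any of their input-feasibility conditions, a controller that knows
none of $T,C,\delta$ has regret
$O((C+1)\log(eT/(C+1))+\log(1/\delta))$ at all horizons, with probability at
least $1-\delta$. The jumps may be chosen adaptively. The leading term of
the bound is $\sigma^2\LL$, where $\sigma^2$ is a sub-Gaussian variance proxy
of the noise, and this constant cannot be reduced. If the noise has a known
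regular density with Fisher information $\Fi$ and the model class is
nondegenerate, the minimax regret equals $(1+o(1))\LL/\Fi$ whenever
$C=o(T)$.
\end{abstract}

\section{Introduction}

A self-tuning regulator tries to reduce the output of an unknown
autoregressive plant with exogenous inputs (ARX) to pure disturbance. For a
fixed plant of orders $(p,q)$, the cost of learning is understood down to
its constant: efficient least-squares regulators have regret asymptotic to
$(p+q-1)\log T$ times the noise variance \citep{lai1986,laiwei1987,guo1995}.
For a plant that changes $C$ times, \citet{ms2026} proved
$O((C+1)\log((T+1)/\delta))$ regret with a detect-and-restart algorithm,
PIECE-CD. They require a known detection gap, a minimum dwell time, and a
known horizon. We show that none of these is needed, and we determine what a
change costs.

Regret can be controlled without deciding whether a change has occurred. If
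the input steers a forecast of the next output to zero, the regret is the
squared error of that forecast, and a change that is hard to notice causes
little error. The difficulty lies in the constant. A Bayesian mixture over
segmentations has the right code length, but this code length controls the
squared error of its mean with the right constant only when the mixture is
concentrated. Lowering the learning rate handles the other rounds at the
price of a constant factor.

Our algorithm, the two-clock regulator (TCR), hands those rounds to a second
mixture whose clock runs only while the first is uncertain. The second
mixture sees a logarithmic horizon per segment, so its own cost per segment
is doubly logarithmic.

\paragraph{Contributions.}
Write $d=p+q-1$ and
\begin{equation}
\LL=\LL(T,C):=\{d(C+1)+2C\}\log\frac{T}{C+1}.\label{eq:L}
\end{equation}
\begin{enumerate}[leftmargin=1.5em,itemsep=0.25em]
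\item \textbf{Arbitrary changes.}
Theorem~\ref{thm:main} and Corollary~\ref{cor:main} need no gap, dwell time,
mismatch stability, excitation, or independence of the disturbances. Under
the hypotheses of any of Theorems~4--6 of \citet{ms2026}, they improve the
regret to $O((C+1)\log(eT/(C+1))+\log(1/\delta))$, uniformly in $T$. The
confidence term no longer multiplies $C$, and the bound is sublinear for all
$C=o(T)$. Without input feasibility, the same rate holds for the regret in
excess of the saturation energy.

\item \textbf{A sharp distribution-free constant.}
The leading term is $\sigma^2\LL$. Each segment costs $d\sigma^2$ times the
logarithm, and each unknown change time costs $2\sigma^2$ times the
logarithm. For no $p,q,C$ can this total be reduced
(Section~\ref{sec:minimax}).

\item \textbf{The exact minimax regret.}
For every regular bounded noise density, Theorem~\ref{thm:minimax} gives
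matching upper and lower bounds $(1+o(1))\LL/\Fi$ as $T/(C+1)\to\infty$.
\end{enumerate}

\subsection{Related Work}

The model, the regret criterion, and the saturation energy are taken from
\citet{ms2026}. Their work extends the finite-time stationary analysis of
\citet{singh2024}, which approaches the constant of \citet{laiwei1987}.
Identifying regulation error with prediction error is a classical device
\citep{goodwin1981,guo1995}.

Mixtures over change times are also well established. \citet{andersson1985}
used banks of recursive least-squares (RLS) filters for jumping parameters,
and the run-length recursion below appears in \citet{adams2007}. Logarithmic
switching regret for square-loss prediction is known \citep{kozat2008}; see
also \citet{herbster1998}, \citet{vovk2001}, and \citet{zhang2025}. The
square-loss constants in this literature scale with the squared range of the
observations. \citet{gafni2026} give nearly matching bounds for tracking a
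piecewise-constant scalar mean. Our comparison with a Gaussian centered at
the true parameter follows \citet{kakade2004}.

The form of \eqref{eq:L} comes from universal coding. \citet{merhav1993}
showed that a piecewise-stationary source costs $\frac12\log T$ per
parameter and $\log T$ per transition. \citet{shamir1999}, building on
\citet{willems1996}, attained this with heavy-tailed weights on segment
lengths. We borrow that kind of prior and the counting idea behind the lower
bound. What is added here is the variance-driven second clock, which turns
code length into squared error without losing a constant factor, and a lower
bound for closed loops in which the learner chooses its own inputs.

\section{MODEL AND SCOPE}

For known $p,q\ge1$, a fixed initial history, and $t\ge0$, let
\begin{equation}
y_{t+1}=\theta_t\tr\phi_t+w_{t+1},\qquad
\phi_t=(y_t,\ldots,y_{t-p+1},u_t,\ldots,u_{t-q+1})\tr,
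\qquad |u_t|\le B_u.\label{eq:arx}
\end{equation}
Write $\phi_t(u)$ for $\phi_t$ with $u_t$ replaced by $u$, and
$\psi_t\in\R^d$ for $\phi_t$ with $u_t$ deleted. A parameter
$\theta=(a_1,\ldots,a_p,b_1,\ldots,b_q)\tr$ has minimum-variance gain
$\lambda(\theta)=-(a_1,\ldots,a_p,b_2,\ldots,b_q)\tr/b_1$. The predictable
part of the output under input $u$ is
\[
\mu_t(u):=\theta_t\tr\phi_t(u)
=b_1(\theta_t)\{u-\lambda(\theta_t)\tr\psi_t\},
\qquad \mu_t:=\mu_t(u_t).
\]
The regret and the saturation energy are
\[
\Reg_T:=\sum_{t<T}(y_{t+1}-w_{t+1})^2=\sum_{t<T}\mu_t^2,
\qquad
\Sat_T:=\sum_{t<T}\min_{|u|\le B_u}\mu_t(u)^2 .
\]
Every policy satisfies $\Reg_T\ge\Sat_T$ along its own trajectory.

For a horizon $T$, let $C$ count the times $1\le t<T$ with
$\theta_t\ne\theta_{t-1}$. The $N:=C+1$ segments have parameters
$\theta^{(0)},\ldots,\theta^{(C)}$ and lengths $n_0,\ldots,n_C$. Put
$\Lambda_T:=\log(eT/N)\ge1$. These quantities may be random.

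\begin{assumption}[Standing conditions]\label{ass:standing}
The processes $\theta_t,u_t,y_t,w_t$ are adapted to a filtration $(\F_t)$.
\begin{enumerate}[label=(\roman*),itemsep=0.1em]
\item Every $\theta_t$ lies in a compact set $\Theta$ on which
$b_1\ge b_{\min}>0$.
\item $|w_{t+1}|\le B_w$, and for a known $\sigma>0$,
$\E[e^{sw_{t+1}}\mid\F_t]\le e^{\sigma^2s^2/2}$ for all $s\in\R$.
\item For a known $B$, all outputs satisfy $|y_t|+B_w\le B$ under any inputs
in $[-B_u,B_u]$. The initial history obeys the same input and output bounds.
\end{enumerate}
\end{assumption}

Some statements also use the weak feasibility condition
\begin{equation}
\Sat_T\le K_S\,(C+1)\quad\text{for every $T$, with $K_S$ a fixed constant}.
\tag{F}\label{eq:F}
\end{equation}

These conditions hold in all three settings of \citet{ms2026}. Hoeffding's
lemma allows $\sigma=B_w$ for any centered noise bounded by $B_w$. Their
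switching stability gives a known output bound $B_Y$, so we may take
$B=B_Y+B_w$. Their uniform clipping feasibility gives $\Sat_T=0$. Their
own-regime feasibility makes the ideal input admissible after the first
$\max\{p,q\}$ rounds of each segment, so $\Sat_T\le\max\{p,q\}B^2N$. Finally,
$\norm{\psi_t}$ exceeds their steady-state regressor bound by at most a
geometrically decaying term. Their slack condition therefore makes the ideal
input admissible after a fixed time, so $\Sat_T=O(1)$.

Throughout, $K$ is a finite positive constant that may change from line to
line. It depends only on $p,q,\Theta,\sigma,B,B_u$ and on the other fixed
objects in the statement at hand, never on $T,C,\delta$ or the parameter
sequence. Note that $|\mu_t|\le B$ and $\norm{\phi_t}\le K$.

\section{THE TWO-CLOCK REGULATOR}

\paragraph{Banks of estimators.}
Let $\Pi$ be the law of a sequence $\vartheta_0,\vartheta_1,\ldots$ in
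$\R^{d+1}$ made of constant runs. The values of the runs are i.i.d.\
$\Nor(0,I)$. Independently, their lengths are i.i.d., and a length is at
least $n$ with probability
\[
\bar F(n):=\frac1{1+\log n},\qquad n\ge1.
\]
A \emph{bank} is specified by losses $\ell_t:\R\to\R$ and a clock $k_t$, with
$k_0=0$ and $k_{t+1}-k_t\in\{0,1\}$. Its state $\pi_t$ is the law of
$\vartheta_{k_t}$ under the probability measure proportional to
\[
\exp\Bigl\{-\sum_{i<t}\ell_i(y_{i+1}-\vartheta_{k_i}\tr\phi_i)\Bigr\}
\,\Pi(d\vartheta).
\]
The state has one component for each possible start $j\le k_t$ of the
current run. After round $t$, each component is multiplied by
$e^{-\ell_t(y_{t+1}-\vartheta\tr\phi_t)}$ and the total mass is normalized.
If the clock advances, component $j$ keeps the fraction
$\bar F(k_t-j+2)/\bar F(k_t-j+1)$ of its mass, and the released mass starts
a new $\Nor(0,I)$ component. For quadratic losses, every component is
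Gaussian and its update is a weighted RLS step.

\paragraph{Forecast and control.}
TCR keeps a fast bank $\pi_t$ and a slow bank $\tilde\pi_t$. Let $[x]_B$ be
the projection of $x$ onto $[-B,B]$. Let $m_t(u)$ and $v_t(u)$ be the mean
and variance of $[\vartheta\tr\phi_t(u)]_B$ under $\pi_t$, and let
$\tilde m_t(u)$ be its mean under $\tilde\pi_t$. Define
\begin{equation}
\omega_t(u):=\min\{1,\kappa v_t(u)\},\qquad
\hat y_t(u):=\{1-\omega_t(u)\}m_t(u)+\omega_t(u)\tilde m_t(u).
\label{eq:forecast}
\end{equation}
These functions are continuous in $u$, so the following rule is well
defined:
\begin{equation}
u_t:=\begin{cases}
B_u,&\hat y_t(B_u)\le0,\\
-B_u,&\hat y_t(B_u)>0\text{ and }\hat y_t(-B_u)\ge0,\\
\text{the least zero of $\hat y_t$ in $[-B_u,B_u]$},&\text{otherwise}.
\end{cases}\label{eq:control}
\end{equation}
From now on, an omitted argument means evaluation at $u_t$.

\paragraph{Losses and clocks.}
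Put $\Omega_t:=\sum_{i<t}\omega_i^2$ and
$\kappa:=2\sigma^{-2}\exp(4B^2/\sigma^2)$. The two banks use
\begin{equation}
k_t=t,\quad \ell_t(x)=\Bigl(1-\frac{\omega_t}2\Bigr)\frac{x^2}{2\sigma^2};
\qquad\qquad
\tilde k_t=\lfloor\Omega_t\rfloor,\quad
\tilde\ell_t(x)=\frac{\omega_t^2x^2}{4\sigma^2}.
\label{eq:losses}
\end{equation}

\medskip
\noindent\textbf{Algorithm 1: TCR}
\smallskip\hrule\smallskip
\begin{enumerate}[leftmargin=1.5em,itemsep=0.1em,topsep=0.2em]
\item Input $p,q,\sigma,B,B_u$. Start with $\pi_0=\tilde\pi_0=\Nor(0,I)$.
\item In round $t$, form the forecast \eqref{eq:forecast} and apply the input
\eqref{eq:control}.
\item Observe $y_{t+1}$, update both banks by \eqref{eq:losses}, and repeat
from step 2.
\end{enumerate}
\smallskip\hrule

\section{FINITE-TIME ANALYSIS}

We first reduce control to prediction. We then bound a potential for each
bank on every path, and show that prediction errors drive these potentials
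down.

\begin{lemma}[Control error and prediction error]\label{lem:control}
Rule \eqref{eq:control} gives
$\Reg_T-\Sat_T\le\sum_{t<T}(\hat y_t-\mu_t)^2$.
\end{lemma}

\begin{proof}
Compare the sums term by term. If $\hat y_t=0$, then
$\mu_t^2=(\hat y_t-\mu_t)^2$. Suppose $u_t=B_u$ and $\hat y_t\le0$. If
$\mu_t\le0$, then $B_u$ minimizes $\mu_t(u)^2$ because $\mu_t(\cdot)$ is
increasing, and the left-hand term is zero. Otherwise
$0<\mu_t\le\mu_t-\hat y_t$. The remaining case is symmetric.
\end{proof}

\paragraph{Potentials.}
For the fast bank, define
\[
Z_T:=\int\exp\Bigl\{\sum_{t<T}\bigl[\ell_t(w_{t+1})
-\ell_t(y_{t+1}-\vartheta_{k_t}\tr\phi_t)\bigr]\Bigr\}\,\Pi(d\vartheta),
\qquad M_{t+1}:=\frac{Z_{t+1}}{Z_t}.
\]
Define $\tilde Z_T$ and $\tilde M_{t+1}$ in the same way for the slow bank.
Both potentials start at one. Put
\[
L_T:=d\sum_{c=0}^{C}\log n_c+2\sum_{c=0}^{C-1}\log n_c .
\]
Concavity of the logarithm and $C\log(1+1/C)\le1$ give $L_T\le\LL+2$.

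\begin{proposition}[Pathwise potential bounds]\label{prop:potential}
Suppose the fast losses are twice continuously differentiable with
$|\ell_t''|\le K$. Then, for every $T\ge1$,
\begin{align}
-2\log Z_T&\le L_T+N\log(1+\Reg_T/N)+KN\log(e\Lambda_T),\label{eq:Zfast}\\
-\log\tilde Z_T&\le KN\log(2+\Omega_T/N).\label{eq:Zslow}
\end{align}
\end{proposition}

The proof is in Appendix~\ref{app:potential}. Only $d$ of the $d+1$
parameters are charged a full logarithm. The reason is that the total
regressor energy in the direction of the true parameter is bounded by a
multiple of the regret.

\paragraph{One-step progress.}
Call the fast bank \emph{$\varsigma$-calibrated} if there are a constant
$c_0>0$, $\F_t$-measurable variables $\alpha_t$, and $\F_{t+1}$-measurable
variables $\zeta_{t+1}$ such that, for every $t$,
\begin{align}
(1-\omega_t)|m_t-\mu_t|&\le\varsigma|\alpha_t|,\label{eq:C1}\\
\E[e^{s\zeta_{t+1}}\mid\F_t]&\le e^{Ks^2\alpha_t^2}
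\qquad(s\in\R),\label{eq:C2}\\
\E[M_{t+1}e^{-\zeta_{t+1}}\mid\F_t]
&\le\exp(-\alpha_t^2/2-c_0\omega_t^2).\label{eq:C3}
\end{align}
Thus the fast potential pays both for its own share of the forecast error
and for the advance of the slow clock.

\begin{proposition}[Calibration]\label{prop:onestep}
The fast bank of TCR is $\sigma$-calibrated. For any $\F_t$-measurable
$\omega_t\in[0,1]$, the slow bank satisfies
\begin{equation}
\E[\tilde M_{t+1}\mid\F_t]\le
\exp\Bigl\{-\frac{\omega_t^2(\tilde m_t-\mu_t)^2}{8\sigma^2+4B^2}\Bigr\}.
\label{eq:slowstep}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:onestep}.

\begin{theorem}[Regret under arbitrary changes]\label{thm:main}
Let Assumption~\ref{ass:standing} hold, let $\delta\in(0,1)$, and put
$G_T:=N\log(e\Lambda_T)+\log(3/\delta)$. With probability at least
$1-\delta$, TCR satisfies, simultaneously for all $T\ge1$,
\begin{equation}
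\sqrt{\Reg_T-\Sat_T}\le
\sigma\sqrt{L_T+N\log(1+\Sat_T/N)}+K\sqrt{G_T}.\label{eq:main}
\end{equation}
In particular, $\Reg_T\le\Sat_T+K\{N\log(eT/N)+\log(1/\delta)\}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:global}.
\end{proof}

\paragraph{Why the second clock is cheap.}
Combining \eqref{eq:Zfast} with \eqref{eq:C3} shows that $\Omega_T$ has order
at most $N\Lambda_T$, up to a confidence term. By \eqref{eq:Zslow}, the slow
bank then costs $O(N\log(e\Lambda_T))$. The constant $c_0$ is exponentially
small in $B^2/\sigma^2$, but it enters $K$ only through $\log(1/c_0)$.

\begin{corollary}[Regret under feasibility]\label{cor:main}
Suppose also that \eqref{eq:F} holds. On the same event, for all $T\ge1$,
\begin{equation}
\sqrt{\Reg_T}\le\sigma\sqrt{\LL}+K\sqrt{G_T},
\qquad
\Reg_T\le K\Bigl\{(C+1)\log\frac{eT}{C+1}+\log\frac1\delta\Bigr\}.
\label{eq:cor}
\end{equation}
For deterministic parameter sequences, $\E\Reg_T\le(\sigma^2+o(1))\LL$
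uniformly as $T/(C+1)\to\infty$.
\end{corollary}

\begin{proof}
Insert \eqref{eq:F} and $L_T\le\LL+2$ into \eqref{eq:main}. The algorithm
does not depend on $\delta$, so integrating the tail gives
$(\E\Reg_T)^{1/2}\le\sigma\sqrt{\LL}+K\{N\log(e\Lambda_T)\}^{1/2}$. Finally,
$N\log(e\Lambda_T)=o(\LL)$.
\end{proof}

\section{THE MINIMAX CONSTANT}\label{sec:minimax}

When the noise law is known, the variance proxy can be replaced by the
inverse Fisher information. This gives the exact answer.

\begin{assumption}[Regular noise]\label{ass:density}
Each $w_{t+1}$ is independent of $\F_t$ and has a known mean-zero density
$f\in C^2(\R)$ that vanishes outside $[-B_w,B_w]$. The function $f^{1/3}$ is
Lipschitz.
\end{assumption}

Then $\sqrt f$ is Lipschitz too, and
$\Fi:=\int_{\{f>0\}}(f')^2/f=4\norm{(\sqrt f)'}_2^2$ is positive and finite.
The density need not be symmetric or unimodal.

\begin{theorem}[Regret with a known density]\label{thm:density}
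Let Assumptions~\ref{ass:standing} and~\ref{ass:density} hold, and let
$\varsigma>\Fi^{-1/2}$. There are $\gamma,\kappa>0$, depending only on
$f,B,\varsigma$, with the following property. If TCR uses this $\kappa$ and
the fast loss $\ell_t=-\log(f+\gamma)$, then Theorem~\ref{thm:main} and
Corollary~\ref{cor:main} hold with $\varsigma$ in place of $\sigma$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:density}.
\end{proof}

A matching lower bound requires a class in which all $d$ coordinates of the
gain are unknown and all affect the output.

\begin{assumption}[Nondegenerate class]\label{ass:rich}
The set $\Theta$ contains a neighborhood of some $\theta^\circ$ within the
hyperplane $\{b_1=b_1(\theta^\circ)\}$. Write
$\psi_{t+1}=A\psi_t+e_1w_{t+1}$ for the unclipped loop formed by
$\theta^\circ$ and $\lambda(\theta^\circ)$, where $e_j$ denotes the $j$th
coordinate vector. The vectors $e_1,Ae_1,\ldots,A^{d-1}e_1$ span $\R^d$.
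\end{assumption}

Let $\Reg^\star(T,C):=\inf\sup\E\Reg_T$. The infimum is over causal, possibly
randomized policies with inputs in $[-B_u,B_u]$, which may know
$T,C,f,\Theta$. The supremum is over deterministic sequences in $\Theta$ with
$C$ changes.

\begin{theorem}[Exact minimax regret]\label{thm:minimax}
Let Assumptions~\ref{ass:density} and~\ref{ass:rich} hold. Suppose that
Assumption~\ref{ass:standing} and \eqref{eq:F} hold, with common constants,
for every sequence in $\Theta$ and every policy. Then, uniformly as
$T/(C+1)\to\infty$,
\[
\Reg^\star(T,C)=\frac{1+o(1)}{\Fi}\,
\{(p+q-1)(C+1)+2C\}\log\frac{T}{C+1}.
\]
The lower bound does not require \eqref{eq:F}.
\end{theorem}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:density} and let
$\varsigma\downarrow\Fi^{-1/2}$. The lower bound is proved in
Appendix~\ref{app:lower}.
\end{proof}

\paragraph{An example in every order.}
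Take $B_u=B_w=1$, zero initial history, and
\[
\Theta=\Bigl\{\theta:\ b_1=1,\ \
\sum_{i}|a_i|+\sum_{j\ge2}|b_j|\le\tfrac14\Bigr\}.
\]
These plants are minimum phase and stable under arbitrary switching. By
induction, $|y_t|\le3$ and $|\lambda(\theta)\tr\psi_t|\le3/4$, so
$\Sat_T=0$. Let $\theta^\circ$ have $a_p=1/8$, $b_1=1$, and all other
coefficients zero. Then $A^je_1$ is a nonzero multiple of $e_{j+1}$ for
$j<d$, so Assumption~\ref{ass:rich} holds.

\paragraph{Sharpness of the distribution-free constant.}
In this example let $f(x)\propto(1-x^2)_+^k$ with $k\ge3$, which satisfies
Assumption~\ref{ass:density}. Beta integrals give
\[
\E w^{2j}=\frac{(2j-1)!!}{(2k+3)(2k+5)\cdots(2k+2j+1)},
\qquad \Fi=\frac{k(2k+1)}{k-1}.
\]
Comparison with Gaussian moments shows that $\sigma^2=1/(2k+3)$ is a valid
proxy. Theorem~\ref{thm:minimax} now reads
\[
\Reg^\star(T,C)=\Bigl(1-\frac3{k(2k+1)}+o(1)\Bigr)\sigma^2\LL .
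\]
Since $k$ is arbitrary, no algorithm can replace $\sigma^2\LL$ in
Corollary~\ref{cor:main} by $(1-\eps)\sigma^2\LL$, for any $\eps>0$ and any
$p,q,C$.

\section{LIMITATIONS}

Our results improve the regret bounds of \citet{ms2026} but do not replace
their detection guarantees, since TCR raises no alarms. TCR also needs more
computation. Round $t$ updates $O(t)$ RLS filters and solves a scalar
equation, and the known-density version involves non-Gaussian integrals. We
still assume bounded disturbances, a known output bound, and a known sign of
$b_1$. The proxy $\sigma^2$ can exceed the noise variance that appears in
the stationary results. The lower bound uses jumps that shrink with
$T/(C+1)$, so the minimax constant on a fixed-gap class may be smaller.

\section{CONCLUSION}

Logarithmic regret in piecewise-stationary self-tuning regulation requires
neither detectable changes nor time between them. On the scale
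$\Fi^{-1}\log(T/(C+1))$, the minimax cost is $p+q-1$ for each segment and $2$
for each change time. Two banks of estimators on different clocks approach
this cost without exploration and without knowing the horizon or the number
of changes.

\appendix

\section*{ROADMAP OF THE APPENDICES}
Appendices~\ref{app:potential} and~\ref{app:onestep} prove
Propositions~\ref{prop:potential} and~\ref{prop:onestep}.
Appendix~\ref{app:global} derives the regret bound for any calibrated fast
bank. Appendix~\ref{app:density} shows that the known-density bank is
calibrated. Appendix~\ref{app:lower} proves the lower bound and can be read
on its own.

\section{PATHWISE POTENTIAL BOUNDS}\label{app:potential}

Fix a path, a horizon $T$, and either bank. Divide the clock values
$0,\ldots,k_{T-1}$ into consecutive runs of lengths $l_0,\ldots,l_j$, and let
$i(t)$ be the run containing $k_t$. Under $\Pi$, this division has
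probability
$P=\bar F(l_j)\prod_{i<j}\{\bar F(l_i)-\bar F(l_i+1)\}$. Since
\[
\bar F(n)-\bar F(n+1)
=\frac{\log(1+1/n)}{(1+\log n)(1+\log(n+1))}\ge\frac1{2n\log^2(2en)},
\]
we have
\begin{equation}
-\log P\le\sum_{i<j}\log(2l_i)+2\sum_{i\le j}\log\log(2el_i).
\label{eq:prior}
\end{equation}
Assign a nondegenerate Gaussian law $Q_i=\Nor(\theta_i',\Sigma_i)$ to each
run. Restrict the integral defining $Z_T$ to the chosen division, change
measure to $\bigotimes_iQ_i$, and apply Jensen's inequality. This gives
\begin{align}
-\log Z_T\le{}&-\log P+\sum_i\KL(Q_i\,\|\,\Nor(0,I))\notag\\
&+\sum_{t<T}\E_{\vartheta\sim Q_{i(t)}}
\bigl[\ell_t(y_{t+1}-\vartheta\tr\phi_t)-\ell_t(w_{t+1})\bigr],
\label{eq:variational}
\end{align}
where
$2\KL(Q_i\|\Nor(0,I))=\operatorname{tr}\Sigma_i+\norm{\theta_i'}^2-(d+1)
-\log\det\Sigma_i$. The inequality is deterministic, so the division and the
laws $Q_i$ may depend on the whole path.

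\subsection{The Fast Bank}

Use the true segments, with means $\theta^{(c)}$ and covariances
\[
\Sigma_c=\frac I{n_c}
+\eta\,\frac{\theta^{(c)}(\theta^{(c)})\tr}{\norm{\theta^{(c)}}^2},
\qquad \eta:=\frac1{1+\Reg_T/N}.
\]
By \eqref{eq:prior} and concavity of $x\mapsto\log\log(2ex)$ on $[1,\infty)$,
\[
-\log P\le\sum_{c<C}\log n_c+KN\log(e\Lambda_T).
\]
Since $\det\Sigma_c\ge\eta n_c^{-d}$, twice the divergence for segment $c$ is
at most $d\log n_c+\log(1/\eta)+K$. On that segment,
$y_{t+1}-\vartheta\tr\phi_t=w_{t+1}-(\vartheta-\theta^{(c)})\tr\phi_t$.
Expand $\ell_t$ around $w_{t+1}$. The linear term has $Q_c$-mean zero, so
round $t$ contributes at most $K\phi_t\tr\Sigma_c\phi_t$ to the last sum in
\eqref{eq:variational}. As $\norm{\theta^{(c)}}\ge b_{\min}$, that sum is at
most $K(N+\eta\Reg_T/b_{\min}^2)\le KN$. This proves \eqref{eq:Zfast}.

\subsection{The Slow Bank}

Call the set of rounds $t<T$ with a given value of $\tilde k_t$ an epoch.
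There are at most $\Omega_T+1$ epochs, and $\sum\omega_t^2\le2$ within each.
Label each epoch by the true parameter in its first round. The labels form
at most $N$ runs. Use this division, with $\theta_i'$ the label of run $i$
and $\Sigma_i=I/l_i$.

The first two terms in \eqref{eq:variational} total at most
$K\sum_i\log(1+l_i)$. The variance of $Q_{i(t)}$ adds at most
$K\omega_t^2/l_{i(t)}$ to the loss in round $t$, hence at most $K$ per run.
The mean adds nothing if the label equals $\theta_t$, and at most
$K\omega_t^2$ otherwise. Wrong labels occur in at most $C$ epochs. Therefore
\[
-\log\tilde Z_T\le K\sum_i\log(1+l_i)+KN
\le KN\log\Bigl(1+\frac{\Omega_T+1}N\Bigr)+KN .
\]
The last step pads the $l_i$ with zeros to $N$ terms and uses concavity.
This proves \eqref{eq:Zslow}. \qed

\section{ONE-STEP INEQUALITIES}\label{app:onestep}

Condition on $\F_t$ and drop time indices. Write $\E$ for the expectation
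over $w=w_{t+1}$ and $\E_\pi$ for the average over $\vartheta\sim\pi_t$. Put
\begin{equation}
r:=[\vartheta\tr\phi_t]_B-\mu_t,\qquad \bar r:=\E_\pi r=m_t-\mu_t,\qquad
\xi:=r-\bar r,\qquad D:=2B.\label{eq:r}
\end{equation}
Then $|r|,|\bar r|,|\xi|\le D$, $\E_\pi\xi=0$, and $\E_\pi\xi^2=v$. In this
appendix we measure signals in units of $\sigma$, so that $\sigma=1$ and
$\kappa=2e^{D^2}$.

Because $|y_{t+1}|\le B$, projecting a prediction onto $[-B,B]$ cannot
increase its squared error. A bank with loss $\beta x^2/2$ therefore
satisfies
\begin{equation}
M\le\E_\pi\exp(\beta rw-\beta r^2/2),\qquad
\E M\le\E_\pi\exp\{-\beta(1-\beta)r^2/2\}.\label{eq:M}
\end{equation}

\paragraph{The fast bank when $\omega<1$.}
Here $\beta=1-\omega/2\in(\frac12,1]$ and $e^{D^2}v=\omega/2=1-\beta$. Set
$\alpha=\beta\bar r$ and $\zeta=\alpha w$, which gives \eqref{eq:C1} and
\eqref{eq:C2}. By \eqref{eq:M} and sub-Gaussianity,
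\[
\E[Me^{-\zeta}]\le\E_\pi\exp(\beta^2\xi^2/2-\beta r^2/2)
=e^{-\beta\bar r^2/2}\,\E_\pi e^{x-z},
\]
where $x:=-\beta\bar r\xi$ and $z:=\beta(1-\beta)\xi^2/2$. We have
$|x|\le D^2$ and $\omega\xi^2/8\le z\le D^2$. Since $1-e^{-z}\ge ze^{-z}$,
\[
e^{x-z}=e^x-e^x(1-e^{-z})\le1+x+\tfrac12e^{D^2}x^2-e^{-2D^2}z .
\]
Put $c_0:=e^{-3D^2}/16$. Averaging and using $\E_\pi x=0$, we obtain
\[
\E_\pi e^{x-z}
\le1+\tfrac12e^{D^2}v\beta^2\bar r^2-\tfrac18e^{-2D^2}\omega v
\le\exp\{\beta(1-\beta)\bar r^2/2-c_0\omega^2\}.
\]
Hence $\E[Me^{-\zeta}]\le\exp(-\beta^2\bar r^2/2-c_0\omega^2)$, which is
\eqref{eq:C3}.

\paragraph{The fast bank when $\omega=1$.}
Now $\beta=\frac12$ and $v\ge e^{-D^2}/2$. Set $\alpha=\zeta=0$. Conditions
\eqref{eq:C1} and \eqref{eq:C2} are trivial. By \eqref{eq:M} and
$\E_\pi r^2\ge v$,
\[
\E M\le\E_\pi e^{-r^2/8}\le1-e^{-D^2}v/8\le e^{-c_0}.
\]

\paragraph{The slow bank.}
Here $\beta=\omega^2/2\le\frac12$. Use \eqref{eq:M} with $\tilde\pi$, the
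inequality $e^{-z}\le1-z/(1+z)$ for $z\ge0$, and Jensen's inequality:
\[
\E\tilde M\le\E_{\tilde\pi}e^{-\omega^2r^2/8}
\le1-\frac{\omega^2\E_{\tilde\pi}r^2}{8+D^2}
\le\exp\Bigl\{-\frac{\omega^2(\tilde m-\mu)^2}{8+D^2}\Bigr\}.
\]
Restoring the units gives \eqref{eq:slowstep}. \qed

\section{GLOBAL EVENT AND REGRET BOUND}\label{app:global}

We prove \eqref{eq:main}, with $\varsigma$ in place of $\sigma$, for any
$\varsigma$-calibrated fast bank with $|\ell_t''|\le K$. By
Proposition~\ref{prop:onestep}, this includes Theorem~\ref{thm:main}. Put
\[
V_T:=\sum_{t<T}\alpha_t^2,\qquad
\tilde V_T:=\sum_{t<T}\omega_t^2(\tilde m_t-\mu_t)^2,\qquad
U_T:=\sum_{t<T}\zeta_{t+1},\qquad x:=\log\frac3\delta>1 .
\]
Lemma~\ref{lem:control}, \eqref{eq:forecast}, \eqref{eq:C1}, and Minkowski's
inequality give
\begin{equation}
\sqrt{\Reg_T-\Sat_T}\le\varsigma\sqrt{V_T}+\sqrt{\tilde V_T}.
\label{eq:minkowski}
\end{equation}

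\subsection{The Success Event}

Let $K_0$ be the constant in \eqref{eq:C2}. The three processes
\[
Z_Te^{-U_T+V_T/2+c_0\Omega_T},\qquad
\tilde Z_Te^{\tilde V_T/(8\sigma^2+4B^2)},\qquad
\frac1{\sqrt{1+V_T}}\exp\frac{U_T^2}{4K_0(1+V_T)}
\]
are nonnegative supermartingales starting at one. For the first two, use
\eqref{eq:C3} and \eqref{eq:slowstep}. The third is the average of the
supermartingales $\exp(sU_T-K_0s^2V_T)$ over $s\sim\Nor(0,1/(2K_0))$. This is
the method of mixtures, as in \citet{abbasi2011}.

By Ville's inequality \citep{ville1939}, a nonnegative supermartingale
starting at one ever exceeds $3/\delta$ with probability at most $\delta/3$.
So with probability at least $1-\delta$, for all $T$,
\begin{align}
V_T+2c_0\Omega_T&\le-2\log Z_T+2U_T+2x,\label{eq:E1}\\
\tilde V_T&\le(8\sigma^2+4B^2)(x-\log\tilde Z_T),\label{eq:E2}\\
U_T^2&\le4K_0(1+V_T)\{x+\log(1+V_T)\}.\label{eq:E3}
\end{align}
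This event does not refer to a segmentation, and the rest of the proof is
pathwise. Adaptively chosen changes therefore need no further argument.

\subsection{A Coarse Bound}

Since $\Reg_T\le B^2T$, \eqref{eq:Zfast} gives $-2\log Z_T\le KN\Lambda_T$.
Inequality \eqref{eq:E3} gives $2|U_T|\le V_T/2+Kx$. Hence \eqref{eq:E1}
yields
\begin{equation}
V_T+c_0\Omega_T\le K(N\Lambda_T+x).\label{eq:coarse}
\end{equation}
We use the following elementary estimate three times. If
$0\le z\le a(N\Lambda_T+x)$ with $a\ge1$, then
$2+z/N\le3a\Lambda_T(1+x/N)$, and so
\begin{equation}
\log(1+z)\le N\log(2+z/N)\le G_T\log(3a).\label{eq:loglog}
\end{equation}
First take $z=\Omega_T$. With \eqref{eq:Zslow} and \eqref{eq:E2}, this gives
\begin{equation}
\tilde V_T\le KG_T.\label{eq:Vslow}
\end{equation}

\subsection{The Leading Term}

Since $G_T\le N\Lambda_T+x$, equations \eqref{eq:minkowski},
\eqref{eq:coarse}, and \eqref{eq:Vslow} give
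$\Reg_T-\Sat_T\le K(N\Lambda_T+x)$. Taking $z=\Reg_T-\Sat_T$ in
\eqref{eq:loglog}, we get
\[
N\log(1+\Reg_T/N)\le N\log(1+\Sat_T/N)+KG_T .
\]
Taking $z=V_T$ turns \eqref{eq:E3} into $|U_T|\le K\sqrt{V_TG_T}+KG_T$.
Substitute these two bounds and \eqref{eq:Zfast} into \eqref{eq:E1}:
\[
V_T\le L_T+N\log(1+\Sat_T/N)+KG_T+K\sqrt{V_TG_T}.
\]
Solving this quadratic inequality gives
$\sqrt{V_T}\le\sqrt{L_T+N\log(1+\Sat_T/N)}+K\sqrt{G_T}$. Together with
\eqref{eq:minkowski} and \eqref{eq:Vslow}, this proves \eqref{eq:main}. \qed

\section{CALIBRATION WITH A KNOWN DENSITY}\label{app:density}

Write $g=f+\gamma$ and $f_s=f(\cdot-s)$, and keep the notation \eqref{eq:r}
in the original units. Define $\eps\in(0,\frac12)$ by
$(1-2\eps)\Fi=\varsigma^{-2}$. The loss $-\log g$ has bounded first and
second derivatives. By Appendix~\ref{app:global}, it suffices to prove that
the fast bank is $\varsigma$-calibrated.

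\subsection{Two Properties of the Loss}

First, for every $\gamma>0$ there is $c_1>0$ such that
\begin{equation}
\E\,\frac{g(w-s)}{g(w)}\le1-c_1s^2\qquad(|s|\le D).\label{eq:central}
\end{equation}
To see this, let $\Phi(z)=z-\gamma\log(1+z/\gamma)$. Then
$\Phi'(z)=z/(z+\gamma)$, and $\Phi''\ge2c'$ on $[0,\norm f_\infty]$ for some
$c'>0$. Translation invariance and strong convexity give
\[
0=\int\{\Phi(f_s)-\Phi(f)\}
\ge\int\frac fg\,(f_s-f)+c'\norm{f_s-f}_2^2 .
\]
The integral on the right equals the left side of \eqref{eq:central} minus
one. The function $\norm{f_s-f}_2^2/s^2$ is continuous and positive for
$s\ne0$, and tends to $\norm{f'}_2^2>0$ at zero. This proves
\eqref{eq:central}.

Second, for all sufficiently small $\gamma$,
\begin{equation}
\Psi_\gamma(s):=\E\log\frac{g(w)}{g(w-s)}\ge(1-\eps)\frac{\Fi s^2}2
\qquad(|s|\le D).\label{eq:curvature}
\end{equation}
Suppose instead that this fails along $\gamma_j\to0$ and nonzero
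$s_j\to s_*$. Put $Y_j=(f(w-s_j)+\gamma_j)/(f(w)+\gamma_j)$. By
\eqref{eq:central},
\[
\Psi_{\gamma_j}(s_j)\ge\E[Y_j-1-\log Y_j],
\]
and the integrand is nonnegative. Also $f(w)>0$ almost surely.

If $s_*=0$, then $(Y_j-1)/s_j\to-f'(w)/f(w)$ almost surely. Fatou's lemma
gives $\liminf\Psi_{\gamma_j}(s_j)/s_j^2\ge\Fi/2$, a contradiction. If
$s_*>0$, then with positive probability $w$ lies within $s_*/2$ of the left
end of the support of $f$. On that event $f(w-s_j)=0$ eventually, so
$Y_j\to0$. Fatou's lemma gives $\Psi_{\gamma_j}(s_j)\to\infty$, again a
contradiction. The case $s_*<0$ uses the right end. Fix $\gamma$ so that
\eqref{eq:curvature} holds.

\subsection{The One-Step Inequality}

If $|\vartheta\tr\phi_t|>B$, both the projected and the unprojected residual
have magnitude at least $B_w$, so $f$ vanishes at both. Hence
$M=\E_\pi g(w-r)/g(w)$. Set
\[
K_1:=\frac{\norm{f'}_1\norm{f''}_\infty}{2\gamma},\qquad
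\kappa:=\frac{K_1^2}{c_1\eps\Fi},\qquad c_0:=\frac{c_1}{2\kappa}.
\]
If $\omega=1$, take $\alpha=\zeta=0$. Then $v\ge1/\kappa$, and
\eqref{eq:central} gives $\E M\le1-c_1v\le e^{-c_0}$.

If $\omega<1$, take
\[
\alpha=\bar r/\varsigma,\qquad
\zeta=\log\frac{g(w-\bar r)}{g(w)}+\Psi_\gamma(\bar r).
\]
Condition \eqref{eq:C1} is immediate. The variable $\zeta$ is centered and
$|\zeta|\le K|\bar r|$, so Hoeffding's lemma gives \eqref{eq:C2}.

For \eqref{eq:C3}, put $\Delta(x)=\E_\pi g(x-\xi)-g(x)$. Since
$\E_\pi\xi=0$, we have $|\Delta|\le\norm{f''}_\infty v/2$. A change of
variable gives
\[
\E[Me^{-\zeta}]=e^{-\Psi_\gamma(\bar r)}
\Bigl\{1+\int f(x+\bar r)\frac{\Delta(x)}{g(x)}\,dx\Bigr\}.
\]
With $f(x)$ in place of $f(x+\bar r)$, the integral is at most $-c_1v$, by
\eqref{eq:central} at $s=\xi$. This replacement changes the integral by at
most $K_1|\bar r|v$, because $\norm{f_{-\bar r}-f}_1\le|\bar r|\norm{f'}_1$.
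Since $v=\omega/\kappa<1/\kappa$,
\[
K_1|\bar r|v\le\frac{c_1v}2+\frac{K_1^2\bar r^2v}{2c_1}
\le\frac{c_1v}2+\frac{\eps\Fi\bar r^2}2 .
\]
Using \eqref{eq:curvature}, we conclude that
\[
\E[Me^{-\zeta}]\le\exp\{-(1-2\eps)\Fi\bar r^2/2-c_1v/2\}
\le\exp(-\alpha^2/2-c_0\omega^2).
\]
This proves Theorem~\ref{thm:density}. \qed

\section{THE LOWER BOUND}\label{app:lower}

We draw the parameter sequence at random. The information a policy obtains
about it is bounded in terms of the regret. On the other hand, the inputs of
a policy with small regret reveal most of the sequence.

Fix $\eps\in(0,\frac18)$ and put $n=\lfloor T/N\rfloor$, assumed large.
Constants may depend on $\eps$. All $o(1)$ terms refer to $n\to\infty$ and
are uniform over $C$ and over policies.

\subsection{The Prior}

Let $b=b_1(\theta^\circ)$ and $\lambda^\circ=\lambda(\theta^\circ)$. A plant
with $b_1=b$ is determined by its gain $\lambda_t$, and
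$\mu_t=b(u_t-\lambda_t\tr\psi_t)$. Set
\[
\rho=n^{-\eps},\qquad h=n^{-1/2+\eps},\qquad
W=d\lceil n^{4\eps}\rceil,\qquad J=\lfloor n/(2W)\rfloor .
\]
For $0\le c\le C$, \emph{block} $c$ consists of the $2J$ \emph{cells}
$[cn+jW,\,cn+(j+1)W)$, $0\le j<2J$. Choose the following independently and
uniformly:
\begin{itemize}[itemsep=0.1em]
\item for $0\le c\le C$, a gain $\lambda^{(c)}$ from the grid
$\lambda^\circ+(-1)^c\rho e_1+(h\mathbb Z^d\cap[0,\rho]^d)$;
\item for $1\le c\le C$, its starting time $\tau^{(c)}$ from
$\{cn+jW:0\le j<J\}$.
\end{itemize}
Put $\tau^{(0)}=0$. Consecutive gains are at least $\rho$ apart, so there are
exactly $C$ changes. All gains lie in the cube
$\mathcal K=\lambda^\circ+[-2\rho,2\rho]^d$, whose plants belong to $\Theta$
for large $n$.

Let $X_c=(\tau^{(c)},\lambda^{(c)})$ and $X=(X_0,\ldots,X_C)$. Each grid has
at least $(\rho/h)^d$ points, so the entropies satisfy $H(X_c)\le K\log n$
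and
\begin{equation}
\sum_cH(X_c)\ge Nd\log(\rho/h)+C\log J\ge(1-4\eps)\frac{\LL}2-KN.
\label{eq:entropy}
\end{equation}
Fix a policy, and let $\mathcal O$ consist of its random seed and
$y_1,\ldots,y_T$. The inputs are functions of $\mathcal O$. Expectations
below include the draw of $X$, and $\MI$ denotes mutual information.

\subsection{Information Is Bounded by Regret}

Let $f^{(n)}$ be the mixture that gives weight $1-1/n$ to $f$ and weight
$1/n$ to the uniform density on $[-B_w-1,B_w+1]$. We claim that, uniformly
over $|s|\le K\rho$,
\begin{equation}
\KL(f_s\,\|\,f^{(n)})\le(\Fi+o(1))\frac{s^2}2+\frac2n.\label{eq:KL}
\end{equation}
This is clear for $s=0$. Otherwise let $E=\{f\ge|s|^{9/4}\}$. Because
$f^{1/3}$ is Lipschitz, $f_s/f=1+O(|s|^{1/4})$ on $E$, and
$f+f_s\le K|s|^{9/4}$ off $E$. Also $f^{(n)}\ge(1-1/n)f$ and
$f_s\le Knf^{(n)}$. Since the supports are bounded,
\[
\KL(f_s\,\|\,f^{(n)})\le\frac2n+\int_Ef_s\log\frac{f_s}f+K|s|^{9/4}\log n .
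\]
As $z\to1$, we have $z\log z=z-1+(2+o(1))(\sqrt z-1)^2$. Moreover
$\int_E(f_s-f)=-\int_{E^c}(f_s-f)\le K|s|^{9/4}$. Therefore
\[
\int_Ef_s\log\frac{f_s}f
\le K|s|^{9/4}+(2+o(1))\norm{\sqrt{f_s}-\sqrt f}_2^2 .
\]
Finally,
$\norm{\sqrt{f_s}-\sqrt f}_2^2\le s^2\norm{(\sqrt f)'}_2^2=\Fi s^2/4$ and
$|s|^{1/4}\log n=o(1)$. This proves \eqref{eq:KL}.

A policy may deliberately produce large $\mu_t$, to which \eqref{eq:KL} does
not apply. We therefore subtract the part of $\mu_t$ that is known in
advance. Let $u_t'$ be the projection of $u_t$ onto the interval
$\{\lambda\tr\psi_t:\lambda\in\mathcal K\}$, and put
$s_t=b(u_t'-\lambda_t\tr\psi_t)$. Then
\[
y_{t+1}-b(u_t-u_t')=s_t+w_{t+1},\qquad |s_t|\le\min\{|\mu_t|,K\rho\},
\]
and $u_t-u_t'$ is a function of the seed and the past outputs.

Let $Q$ be the law of $\mathcal O$ under which the seed has its usual law and
each $y_{t+1}-b(u_t-u_t')$ has conditional density $f^{(n)}$. Extend the
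policy arbitrarily to any new histories. Since $Q$ does not depend on $X$,
we have $\MI(X;\mathcal O)\le\E\KL(P_{\mathcal O\mid X}\|Q)$. The chain rule,
\eqref{eq:KL}, and $T\le2Nn$ give
\begin{equation}
\MI(X;\mathcal O)\le\sum_{t<T}\E\KL(f_{s_t}\,\|\,f^{(n)})
\le\frac{\Fi+o(1)}2\,\E\Reg_T+4N.\label{eq:infoupper}
\end{equation}

\subsection{Small Regret Forces Excitation}

The vector $\psi_{t+1}-A\psi_t-e_1w_{t+1}$ has at most two nonzero entries.
They are $\mu_t$ and, if $q\ge2$,
$u_t-(\lambda^\circ)\tr\psi_t=\mu_t/b+(\lambda_t-\lambda^\circ)\tr\psi_t$.
Its norm is therefore at most $K(|\mu_t|+\rho)$. Iterating $d$ times gives
\begin{equation}
\norm{\psi_{t+d}-z_t}^2\le K\Bigl(\rho^2+\sum_{j=0}^{d-1}\mu_{t+j}^2\Bigr),
\qquad
z_t:=A^d\psi_t+\sum_{j=0}^{d-1}A^je_1w_{t+d-j}.\label{eq:z}
\end{equation}
The vector $z_t$ is bounded and $\F_{t+d}$-measurable. By
Assumption~\ref{ass:rich}, there is $c_2>0$ such that
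\[
\E[z_tz_t\tr\mid\F_t]\succeq
\operatorname{Var}(w)\sum_{j=0}^{d-1}(A^je_1)(A^je_1)\tr\succeq c_2I.
\]
In a cell starting at $t_0$, consider the times $t_i=t_0+id$ with
$0\le i\le W/d-2$. Apply the Azuma--Hoeffding inequality to each entry of
$\sum_i(z_{t_i}z_{t_i}\tr-\E[z_{t_i}z_{t_i}\tr\mid\F_{t_i}])$. With
probability at least $1-Ke^{-W/K}$,
\begin{equation}
\sum_iz_{t_i}z_{t_i}\tr\succeq\frac{c_2W}{2d}I.\label{eq:cell}
\end{equation}

Call block $c$ \emph{good} if \eqref{eq:cell} holds in all its cells and its
regret is at most $n^\eps$. Let $P_c$ be the probability that it is not
good. The blocks are disjoint, so Markov's inequality gives
\begin{equation}
\sum_cP_c\le n^{-\eps}\E\Reg_T+KNne^{-W/K}.\label{eq:bad}
\end{equation}
For any vectors $\psi,z$ we have
$\psi\psi\tr\succeq\frac12zz\tr-\norm{\psi-z}^2I$. By \eqref{eq:z} and
\eqref{eq:cell}, every cell of a good block therefore satisfies, for large
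$n$,
\begin{equation}
\sum_{t\in\text{cell}}\psi_t\psi_t\tr
\succeq\Bigl(\frac{c_2W}{4d}-KW\rho^2-Kn^\eps\Bigr)I
\succeq c_3WI,\qquad c_3:=\frac{c_2}{8d}.\label{eq:PE}
\end{equation}

\subsection{Recovering the Sequence}

Say that a gain $\lambda$ \emph{fits} a set of rounds if
$b^2\sum(u_t-\lambda\tr\psi_t)^2\le n^\eps$ over that set. This can be
checked from $\mathcal O$. In a good block, a true gain fits every set of the
block's rounds on which it is active. By \eqref{eq:PE}, two gains that both
fit a union of $j$ cells of a good block satisfy
\[
b^2c_3\,jW\norm{\lambda-\lambda'}^2\le4n^\eps .
\]
Both $JWh^2$ and $W\rho^2$ have order $n^{2\eps}$. So for large $n$, two
facts hold in a good block. First, $\lambda^{(c)}$ is the only point of its
grid that fits the union of the last $J$ cells. Second, $\lambda^{(c)}$ fits
no cell on which $\lambda^{(c-1)}$ is active, so $\tau^{(c)}$ is the start of
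the first cell of the block that $\lambda^{(c)}$ fits.

Thus $X_c$ can be recovered from $\mathcal O$ with error probability at most
$P_c$. Since $X_c$ is uniform, Fano's inequality
\citep[Section~2.10]{cover2006} gives
$H(X_c\mid\mathcal O)\le\log2+P_cH(X_c)$. The $X_c$ are independent, so
\eqref{eq:entropy} and \eqref{eq:bad} yield
\[
\MI(X;\mathcal O)\ge\sum_c\{H(X_c)-H(X_c\mid\mathcal O)\}
\ge(1-4\eps)\frac{\LL}2-KN-o(1)\,\E\Reg_T .
\]
Comparing this with \eqref{eq:infoupper}, we obtain
\[
(\Fi+o(1))\,\E\Reg_T\ge(1-4\eps)\LL-KN .
\]
The worst-case expected regret is at least its average under the prior, and
$N=o(\LL)$. Letting $n\to\infty$ and then $\eps\downarrow0$ proves the lower
bound in Theorem~\ref{thm:minimax}. \qed

\end{document}
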